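\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\BQP}{P_{\textup{BQP}}}
\newcommand{\LOP}{P_{\textup{LO}}}
\newcommand{\Stable}{P_{\textup{stab}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}

\begin{document}
\title{Boolean quadric polytopes of graphs\\ as faces of linear ordering polytopes:\\ the number of elements up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a graph $G$, let $\mu(G)$ be the least $m$ such that the Boolean quadric polytope $\BQP(G)$ is affinely equivalent to a face of the linear ordering polytope $\LOP(m)$. Let $\ell(G)$ be the least total number of corners of polygons, inscribed in a circle with distinct corners, whose intersection graph is $G$. Either minimum may be infinite. We prove that $\ell(G)/48\le\mu(G)\le 3\ell(G)$ for every graph. In particular, the largest finite value of $\mu$ on graphs with $n$ vertices is $\Theta(n^2)$.
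\end{abstract}

\section{Introduction}

The Boolean quadric polytope $\BQP(G)$ of a graph $G$ on $n$ vertices was introduced by Padberg~\cite{Padberg} for quadratic 0/1 programs in which only adjacent variables are multiplied. It is affinely equivalent to the cut polytope of the graph obtained from $G$ by adding a dominating vertex~\cite{Deza}.

The linear ordering polytope $\LOP(m)$ plays the same role for the problem of ranking $m$ elements. Most of the work on it concerns facets (see, for example, \cite{GJR,Fiorini,DFJ}). Its edges were described by Young~\cite{Young} and Katth\"an~\cite{Katthan}.

Maksimenko~\cite{Maks16} compared many families of combinatorial polytopes by asking which of them occur as faces of which. In~\cite{Maks17} he proved that $\BQP(K_n)$ is affinely equivalent to a face of $\LOP(2n)$. The same holds for the edgeless graph, whose polytope is a cube~\cite{Maks16}. This suggests a question: how many elements have to be ordered to obtain $\BQP(G)$ as a face, for a given graph $G$? By~\cite{Maks17}, every $\BQP(G)$ is a \emph{projection} of a face of $\LOP(2n)$. So no quantity that is monotone under taking faces and projections, such as dimension or extension complexity, can show that more than $2n$ elements are needed.

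We answer the question for every graph, up to an absolute constant factor. The answer is the number of corners needed to draw $G$ as an intersection graph of polygons inscribed in a circle. The main part of the result is the lower bound. It shows, for instance, that some chordal graphs need a quadratic number of elements. With a smaller constant, it holds even for faces that are only combinatorially equivalent to $\BQP(G)$.

\section{Main part}

As in~\cite{Maks17}, we identify a polytope with its vertex set and write vectors in bold. A polytope counts as a face of itself. Two polytopes are \emph{affinely equivalent} if an affine bijection maps one onto the other, and \emph{combinatorially equivalent} if their face lattices are isomorphic.

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices. Its \emph{Boolean quadric polytope} is
\[
\BQP(G)=\{\x\in\{0,1\}^{V\cup E}\mid x_{uv}=x_ux_v\text{ for all }uv\in E\}.
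\]
It has dimension $n+|E|$.

For a linear order $L$ on $m$ elements, put $y_{ij}=1$ if $i$ precedes $j$, and $y_{ij}=0$ otherwise. Thus $y_{ji}=1-y_{ij}$. The resulting vectors $\y^L$ are the vertices of the \emph{linear ordering polytope} $\LOP(m)$. They are exactly the 0/1-vectors with $y_{ji}=1-y_{ij}$ that satisfy the 3-cycle inequalities
\begin{equation}\label{eq:cycle}
0\le y_{ij}+y_{jk}-y_{ik}\le1 .
\end{equation}
Let $\mu(G)$ be the least $m$ for which $\BQP(G)$ is affinely equivalent to a face of $\LOP(m)$. If there is no such $m$, put $\mu(G)=\infty$.

Now consider a word over the alphabet $V$ in which every letter occurs at least twice. Two letters $u,v$ \emph{alternate} if the word contains both $uvu$ and $vuv$ as subsequences. Equivalently, it contains $uvuv$ or $vuvu$. The word \emph{represents} $G$ if the alternating pairs are exactly the edges of $G$. Let $\ell(G)$ be the least length of a representing word, with $\ell(G)=\infty$ if there is none.

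If the word is written around a circle, the occurrences of each letter span an inscribed polygon (possibly a chord), and two polygons meet exactly when their letters alternate. So $\ell(G)$ is the number of corners mentioned in the abstract. The graphs with $\ell(G)<\infty$ are the \emph{polygon-circle graphs}~\cite{KK,KP}. They include all chordal, circular-arc and outerplanar graphs~\cite{KK}. The graphs with $\ell(G)=2n$ are the circle graphs.

Whenever $\ell(G)$ is finite,
\begin{equation}\label{eq:ell}
\ell(G)\le 2n+|E|.
\end{equation}
Indeed, keep the first and the last occurrence of every letter. For each edge $uv$, where $u$ is the letter that appears first, keep also one $u$ lying between two $v$'s. All other occurrences can be deleted.

A representing word can be turned into a face directly.

\begin{lemma}\label{lem:upper}
If $G$ is represented by a word of length $\ell$, then $\BQP(G)$ is affinely equivalent to a face of $\LOP(3(\ell-n)-1)$.
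\end{lemma}

\begin{proof}
Suppose first that each letter $v$ occurs exactly twice, at positions $l_v<r_v$. We order the $n$ letters together with $2n-1$ separators $s_1,\dots,s_{2n-1}$, and write $y(i,j)$ for $y_{ij}$. Consider the face defined by the supporting hyperplanes
\begin{align*}
y(s_p,s_q)&=1, && p<q,\\
y(s_p,v)&=1, && p<l_v,\\
y(s_p,v)&=0, && p\ge r_v,\\
y(s_p,s_{p+1})+y(s_{p+1},v)-y(s_p,v)&=1, && l_v\le p\le r_v-2.
\end{align*}
The separators stand in their natural order and bound $2n$ slots, numbered from left to right. The other equations say that $v$ lies in slot $l_v$ or in slot $r_v$. No two letters can share a slot. So the vertices of the face correspond bijectively to the values of the 0/1 variables $x_v=y(s_{l_v},v)$, $v\in V$.

A coordinate involving a separator is constant or equals some $x_v$ or $1-x_v$. For two letters with $l_u<l_v$,
\[
y(u,v)=\begin{cases}
1, & \text{if } r_u<l_v,\\
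1-x_u, & \text{if } r_v<r_u,\\
1-x_u+x_ux_v, & \text{if } l_v<r_u<r_v.
\end{cases}
\]
The last case occurs exactly when $uv\in E$. Hence the face is affinely equivalent to $\BQP(G)$.

In the general case, replace a letter $v$ that occurs $k$ times by new letters $v_1,\dots,v_{k-1}$. Write $v_1$ for its first occurrence, $v_{k-1}$ for its last, and $v_iv_{i-1}$ for its $i$th occurrence when $1<i<k$. Each of the $\ell-n$ new letters occurs twice. Let $H$ be the graph that the new word represents. In $H$, the letters $v_{i-1}$ and $v_i$ are adjacent.

For $u\ne v$, some $u_i$ alternates with some $v_j$ if and only if $u$ and $v$ alternate. To see the ``if'' part, take a subsequence $uvuv$. Replace its $u$'s by the two successive occurrences of $u$ around its first $v$. Then replace its $v$'s by the two successive occurrences of $v$ around its second $u$.

The supporting hyperplanes $x_s+x_t-2x_{st}=0$, where $s=v_{i-1}$ and $t=v_i$, define the face of $\BQP(H)$ on which all copies of each letter have the same value. Up to repetition, the coordinates on this face are $x_v$, $v\in V$, and $x_ux_v$, $uv\in E$. It remains to apply the first case to $H$.
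\end{proof}

The faces just constructed are very special, since each element has at most two places to go. Nevertheless, no other face does better by more than a constant factor.

\begin{theorem}\label{thm:main}
For every graph $G$,
\[
\frac{\ell(G)}{48}\le\mu(G)\le3\,\ell(G).
\]
Moreover, if $\BQP(G)$ is combinatorially equivalent to a face of $\LOP(m)$, then $\ell(G)\le10^5m$.
\end{theorem}

The constants are not claimed to be the best possible. For $K_n$, Lemma~\ref{lem:upper} uses $3n-1$ elements, against $2n$ in~\cite{Maks17}. The theorem does determine the order of growth. For example, $\mu(G)=\Theta(n)$ for all circle graphs, while the worst case is quadratic.

\begin{corollary}\label{cor}
If $\mu(G)$ is finite, then $\mu(G)<3(n+|E|)$. For every $r\ge2$ there is a chordal graph $G_r$ on $3r+1$ vertices with $r^2/48\le\mu(G_r)<\infty$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main}, inequality~\eqref{eq:ell} and Lemma~\ref{lem:upper}.

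Let $T_r$ be the tree with edges $cp_i$ and $p_iq_i$, $1\le i\le r$. It is represented by the word
\begin{equation}\label{eq:tree}
(p_1\,c\,q_1\,p_1\,q_1)\cdots(p_r\,c\,q_r\,p_r\,q_r).
\end{equation}
Form $G_r$ by adding vertices $v_1,\dots,v_r$, each adjacent to all other vertices. Inserting $v_1\cdots v_r$ after every letter of~\eqref{eq:tree} gives a word representing $G_r$.

Take any word representing $G_r$. Cyclic shifts preserve alternation, so we may assume that it begins with $c$. The \emph{span} of a letter is the segment from its first to its last occurrence. The span of $q_i$ contains no $c$, because $q_i$ and $c$ do not alternate.

Suppose that the spans of $q_i$ and $q_j$ meet, where $i\ne j$. These letters do not alternate, so one span, say that of $q_j$, lies inside the other. The letter $p_j$ occurs inside the span of $q_i$, because it alternates with $q_j$. It also occurs outside that span, because it alternates with $c$. Thus $p_j$ alternates with $q_i$, a contradiction.

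So the spans of $q_1,\dots,q_r$ are disjoint. Each of them contains all of $v_1,\dots,v_r$, whence $\ell(G_r)\ge r^2$.
\end{proof}

Adding isolated vertices extends the example to all $n$. Nearly quadratic growth is in fact typical. For $n\ge2$, Theorem~\ref{thm:main} shows that at most $n^{48m+1}$ labelled graphs on $n$ vertices have $\mu(G)\le m$. There are at least $2^{\lfloor n^2/4\rfloor}$ labelled split graphs, and they are chordal. So almost all labelled polygon-circle graphs satisfy $\mu(G)>n^2/(200\log_2n)$.

The lower bound cannot be obtained from the stable set polytope $\Stable(G)$, which is the face of $\BQP(G)$ where all $x_{uv}$ vanish. Indeed, insert a new letter $z$ after every letter of~\eqref{eq:tree} and append $w_1\cdots w_{r-1}\,z\,w_1\cdots w_{r-1}$. This word has length $12r-1$ and represents a graph $H$ on $3r+1$ vertices. Take the face of $\BQP(H)$ on which $x_{zw_i}=x_{w_i}$ for all $i$ and all other edge variables vanish. The substitution $x_{v_i}=x_{w_i}$ for $i<r$, $x_{v_r}=x_z-\sum_i x_{w_i}$, identifies this face with $\Stable(G_r)$. By Lemma~\ref{lem:upper}, fewer than $27r$ elements suffice for $\Stable(G_r)$, whereas $\BQP(G_r)$ needs at least $r^2/48$.

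\section{Proof of Theorem~\ref{thm:main}}

The upper bound is Lemma~\ref{lem:upper}. For the lower bounds, we read off a representing word at each vertex of the face, shorten it, and show that the result is short on average over all vertices.

An \emph{inversion} of two linear orders $L,M$ is a pair of elements that they order differently. If $i,j,k$ appear in this order in $L$, then
\begin{equation}\label{eq:inv}
\begin{aligned}
&\text{if $ik$ is an inversion, then so is $ij$ or $jk$;}\\
&\text{if $ij$ and $jk$ are inversions, then so is $ik$.}
\end{aligned}
\end{equation}
An \emph{interval} of an order is a set of consecutive elements.

Let $J$ be an interval of both $L$ and $M$. Let $L'$ be $L$ with $J$ rearranged as in $M$, and let $M'$ be $M$ with $J$ rearranged as in $L$. Then
\begin{equation}\label{eq:swap}
\y^{L'}+\y^{M'}=\y^L+\y^M .
\end{equation}
The next lemma is a form of the known adjacency criterion~\cite{Young,Katthan}. We include a proof for completeness.

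\begin{lemma}\label{lem:young}
Distinct orders $L,M$ are nonadjacent in $\LOP(m)$ if and only if they have a common interval that contains some, but not all, of their inversions.
\end{lemma}

\begin{proof}
Such an interval gives~\eqref{eq:swap} with $L',M'\notin\{L,M\}$, so $L$ and $M$ are nonadjacent.

Conversely, let the smallest face containing $L$ and $M$ have a third vertex $N$. Let $f$ be a coordinate or the middle expression in~\eqref{eq:cycle}. If $f(L)=f(M)$, then $f(N)$ has the same value. So in all cases $f(L)+f(M)-f(N)\in\{0,1\}$, and $\y^L+\y^M-\y^N$ is a vertex $\y^{N'}$. The inversions of $L,M$ thus split into two nonempty parts, those of $L,N$ and those of $L,N'$. Each part contains a pair that is consecutive in $L$.

Call two inversions $ij,ij'$ of $L,M$ \emph{linked} if $jj'$ is not an inversion, and consider the equivalence classes generated by this relation. By~\eqref{eq:inv}, linked inversions lie in the same part. Hence there are two different classes $K,K'$, each containing a pair consecutive in $L$. Each class is the edge set of a connected graph. Denote the vertex sets of these graphs by $J$ and $J'$.

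An element $c\notin J$ forms inversions with both ends of a pair in $K$ or with neither, since otherwise a pair containing $c$ would belong to $K$. So $c$ forms inversions with all elements of $J$ or with none.

Suppose that such a $c$ lies in $L$ between two elements of $J$. Then some pair of $K$ straddles $c$. By~\eqref{eq:inv}, $c$ forms inversions with all of $J$, and every pair in $J$ that straddles $c$ is an inversion. Consequently a pair linked to a straddling pair of $K$ also straddles $c$. Then all pairs of $K$ straddle $c$, although one of them is consecutive. This contradiction shows that $J$ is an interval of $L$. By the preceding paragraph it is also an interval of $M$. The same holds for $J'$.

It remains to show that $J\ne J'$, for then at most one of them contains all inversions. Suppose that $J=J'$, and take $ij\in K$ and $ic\in K'$. These pairs are not linked, so $jc$ is an inversion. By symmetry we may assume $jc\notin K$. Thus $c$ forms inversions not in $K$ with both ends of $ij$.

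This property passes from a pair $ab\in K$ to any linked pair $ab'$. Indeed, $b'\ne c$, because $bc$ is an inversion. The pair $cb'$ is an inversion, since otherwise $ca$ would be linked to $ab'$. Finally, $cb'$ is linked to $cb$, so $cb'\notin K$. Hence all pairs of $K$ have the property, and $c\notin J$, a contradiction.
\end{proof}

Let $L,M$ be adjacent, and let $B$ be the set of elements occurring in their inversions. An element $c\notin B$ has the same predecessors in both orders. If $c$ lay between two elements of $B$, these predecessors would form an interval as in Lemma~\ref{lem:young}. So $B$ is an interval, and $M$ is obtained from $L$ by rearranging it. Both the first and the last element of $B$ change position, since each of them occurs in an inversion.

\medskip
From now on, let $F$ be a face of $\LOP(m)$ combinatorially equivalent to $\BQP(G)$. Its vertices are orders $L(\x)$, indexed by $\x\in\{0,1\}^V$. Write $\x^v$ for $\x$ with coordinate $v$ flipped, and $\x^{uv}$ for $(\x^u)^v$.

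Fixing all the variables $x_w$, $w\in V$, except $x_v$ gives an edge of $\BQP(G)$. Fixing all except $x_u,x_v$ gives a tetrahedron if $uv\in E$, and a quadrilateral otherwise. In particular, $L(\x)$ and $L(\x^v)$ are adjacent. Denote the interval rearranged between them by $B_v(\x)$. We say that $v$ \emph{preserves} a set at $\x$ if this set is an interval of both $L(\x)$ and $L(\x^v)$ and is ordered in the same way in both.

\begin{lemma}\label{lem:square}
Let $u\ne v$ and let $\x$ be arbitrary. Then $uv\notin E$ if and only if, at $\x$, the vertex $v$ preserves $B_u(\x)$ or the vertex $u$ preserves $B_v(\x)$.
\end{lemma}

\begin{proof}
Suppose that $v$ preserves $B_u(\x)$. Rearrange this interval in $L(\x^v)$ as in $L(\x^u)$. The resulting order $N$ satisfies $\y^N+\y^{L(\x)}=\y^{L(\x^u)}+\y^{L(\x^v)}$. So $L(\x^u)$ and $L(\x^v)$ are nonadjacent, and $uv\notin E$.

If $uv\notin E$, then $L=L(\x)$ and $M=L(\x^{uv})$ are opposite vertices of a quadrilateral face. Take $J$ from Lemma~\ref{lem:young}. By~\eqref{eq:swap}, $L'$ and $M'$ are the other two vertices of this face, say $L'=L(\x^u)$ and $M'=L(\x^v)$. Then $v$ preserves $J$, and hence its subinterval $B_u(\x)$.
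\end{proof}

Fix $\x$ for the moment. Let $B_v(\x)$ occupy the positions $a_v+1,\dots,b_v$ of $L(\x)$. Say that $v$ \emph{breaks} $p\in\{1,\dots,m-1\}$ if the $p$th element of $L(\x)$ is not immediately followed in $L(\x^v)$ by the $(p+1)$st element of $L(\x)$. Let $C_v$ consist of $a_v$, $b_v$ and all numbers broken by $v$.

The set $C_v$ lies in $[a_v,b_v]$ and meets the open interval $(a_v,b_v)$. The numbers $a_v,b_v$ are themselves broken by $v$ unless they equal $0$ or $m$. So $v$ preserves $B_u(\x)$ exactly when $C_v$ misses $(a_u,b_u)$, and Lemma~\ref{lem:square} becomes
\begin{equation}\label{eq:edge}
uv\in E\iff C_v\cap(a_u,b_u)\ne\varnothing\ \text{ and }\ C_u\cap(a_v,b_v)\ne\varnothing .
\end{equation}
It follows that, for every $\x$,
\begin{equation}\label{eq:laminar}
\begin{aligned}
uv\in E&\ \Rightarrow\ \text{$B_u(\x)$ and $B_v(\x)$ intersect,}\\
uv\notin E&\ \Rightarrow\ \text{$B_u(\x)$ and $B_v(\x)$ are disjoint or nested.}
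\end{aligned}
\end{equation}

\begin{lemma}\label{lem:word}
For each $v\in V$, let $S_v\subseteq C_v$ meet all the intervals $(a_u,b_u)$ with $uv\in E$. Then $\ell(G)\le2n+\sum_v|S_v|$.
\end{lemma}

\begin{proof}
For $p=0,\dots,m$ in turn, write down the group of letters $v$ with $p\in S_v\cup\{a_v,b_v\}$. Begin the group with the letters having $b_v=p$, in nondecreasing order of $b_v-a_v$. End it with the letters having $a_v=p$, in nonincreasing order of $b_v-a_v$.

If $uv\in E$, the word contains both $uvu$ and $vuv$. Let $uv\notin E$, where, say, $C_v$ misses $(a_u,b_u)$. A letter $v$ between two $u$'s would have to follow $u$ in group $a_u$ or precede $u$ in group $b_u$. In either case $(a_v,b_v)\subseteq(a_u,b_u)$. This is impossible, because $C_v$ meets $(a_v,b_v)$. So the word represents $G$.
\end{proof}

To choose small sets $S_v$ we have to compare different vertices of $F$. For two elements $i,j$, let $D_{ij}\subseteq V$ be the set of variables on which their relative order in $L(\x)$ depends.

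\begin{lemma}\label{lem:junta}
For all $i,j$ we have $|D_{ij}|\le k$, where $k=198$. If the equivalence between $\BQP(G)$ and $F$ is affine, one can take $k=4$.
\end{lemma}

\begin{proof}
In the affine case, $y_{ij}$ is a 0/1-valued polynomial in $\x$ of degree at most $2$. By the theorem of Nisan and Szegedy~\cite{NS} (see also \cite[Theorem~3.4]{ODonnell}), a Boolean function of real degree at most $d$ depends on at most $d2^{d-1}$ variables.

In general, the equations $y_{ij}=0$ and $y_{ij}=1$ define faces of $F$. So there are multilinear polynomials $f,g$ of degree at most $2$, nonnegative on $\{0,1\}^V$, such that $f(\x)>0$ exactly when $i$ precedes $j$, and $g(\x)>0$ exactly when $j$ precedes $i$.

We claim that if $f\not\equiv0$ and $g$ is not constant, then $g$ has no four monomials of top degree with pairwise disjoint sets of variables. Suppose it has, and let $\bm z$ maximize $f$. Take one of the four monomials and fix all variables outside it as in $\bm z$. Then $g$ remains a nonzero polynomial. So flipping some set of variables of this monomial in $\bm z$ makes $g$ positive and $f$ zero. We obtain four disjoint sets.

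Let $\gamma(t)$ be the mean of $f$ over the points obtained from $\bm z$ by flipping $t$ of these four sets. It is a polynomial in $t$ of degree at most $2$, with $\gamma(1)=0$ and $\gamma(2)\ge0$. Hence
\[
\gamma(4)=3\gamma(0)-8\gamma(1)+6\gamma(2)\ge3f(\bm z),
\]
contrary to the choice of $\bm z$. This proves the claim.

If $D_{ij}\ne\varnothing$, the claim gives a set of at most $6$ variables meeting every quadratic monomial of $g$. Fix them in any of the at most $64$ possible ways. Then $g$ becomes affine. By the claim, applied to the restricted polynomials, either $f$ vanishes identically or $g$ involves at most $3$ variables. Thus $|D_{ij}|\le6+3\cdot64=198$.
\end{proof}

Let $d_v(\x)$ be the number of consecutive pairs of $L(\x)$ whose order is reversed in $L(\x^v)$. It is at least $1$, and a pair $ij$ is counted only for $v\in D_{ij}$. Therefore
\begin{equation}\label{eq:descents}
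n\le\sum_{v\in V}d_v(\x)\le k(m-1).
\end{equation}

Call an ordered pair $(u,v)$ of distinct vertices \emph{exceptional at} $\x$ if $u,v\in D_{ij}$ for some elements $i,j$ that are consecutive in $L(\x^u)$ or in $L(\x^{uv})$. The next lemma is the main step. It lets us bound $|S_v|$ in terms of reversed pairs, although $|C_v|$ may be much larger than $d_v(\x)$.

\begin{lemma}\label{lem:key}
Let $u_1,\dots,u_t$ be neighbours of $v$ in $G$. Suppose that no pair $(u_s,v)$ is exceptional at $\x$ and that the sets $B_{u_s}(\x)$ are pairwise disjoint. Then
\[
t\le d_v(\x)+d_v(\x^v).
\]
\end{lemma}

\begin{proof}
Put $A_s=B_{u_s}(\x)$ and $A'_s=B_{u_s}(\x^v)$. These are intervals of $L(\x)$ and $L(\x^v)$ respectively. By their \emph{ends} we mean their first and last elements in these orders. We first show that
\begin{equation}\label{eq:ends}
\text{the ends of $A'_s$ lie in $A_s$, and the ends of $A_s$ lie in $A'_s$.}
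\end{equation}
Write $u=u_s$, and let $j$ be the last element of $A'_s$. In $L(\x^{uv})$ it is immediately followed by some $i\in A'_s$. The pair $ij$ is an inversion of $L(\x^v),L(\x^{uv})$, so $u\in D_{ij}$. Since $(u,v)$ is not exceptional, $v\notin D_{ij}$. Hence $ij$ is also an inversion of $L(\x),L(\x^u)$, and $j\in A_s$. The first element is treated in the same way. Exchanging $\x$ and $\x^v$ gives the second half of~\eqref{eq:ends}.

If $L(\x)$ and $L(\x^v)$ order $A_s$ differently, then $A_s$ contains a pair counted by $d_v(\x)$. This happens for at most $d_v(\x)$ indices $s$, and we discard them. We must show that at most $d_v(\x^v)$ indices remain.

For a remaining index, \eqref{eq:ends} gives $A_s\subseteq A'_s$. The inclusion is strict, because $v$ does not preserve $A_s$ by Lemma~\ref{lem:square}. By~\eqref{eq:laminar} at $\x$, the vertices $u_s$ are pairwise nonadjacent. By~\eqref{eq:laminar} at $\x^v$, any two of the sets $A'_s$ are therefore disjoint or nested. They are distinct by~\eqref{eq:ends}.

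Define the \emph{height} $h(i)$ of an element to be its position in $L(\x)$, except that all elements of a remaining set $A_s$ receive the position of its first element. Then $h$ is nondecreasing along $L(\x)$, and each such $A_s$ is a level set of $h$.

A \emph{step} is a pair $(i,j)$ in which $j$ immediately follows $i$ in $L(\x^v)$. Its \emph{increment} is $h(j)-h(i)$. A step \emph{belongs to} $s$ if $A'_s$ is the smallest remaining set that contains both of its elements. Every step with negative increment is counted by $d_v(\x^v)$. So it suffices to find such a step belonging to each $s$.

By~\eqref{eq:ends}, the increments of all steps inside $A'_s$ sum to zero. The same is true of each maximal set $A'_r$ properly contained in $A'_s$, and these sets are disjoint. Subtracting, we see that the increments of the steps belonging to $s$ sum to zero.

It remains to find a nonzero increment among them. Let $j$ be the first element of $A'_s$ outside $A_s$, and let $i$ be its immediate predecessor in $L(\x^v)$. Then $i\in A_s$ by~\eqref{eq:ends}, so $h(j)\ne h(i)$. If a set $A'_r\subsetneq A'_s$ contained $i$, its first element would lie in $A_s$ by the choice of $j$, and in $A_r$ by~\eqref{eq:ends}. This is impossible, so the step $(i,j)$ belongs to $s$.
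\end{proof}

We can now choose the sets $S_v$. Fix $\x$ and $v$, and consider the intervals $(a_u,b_u)$ for which $uv\in E$ and $(u,v)$ is not exceptional at $\x$. By~\eqref{eq:edge}, $C_v$ meets all of them. Let $c_1<\dots<c_t$ form an inclusion-minimal subset of $C_v$ with this property.

By minimality, for each $s$ one of these intervals, $(a_{u_s},b_{u_s})$, contains $c_s$ and no other chosen point. Then $b_{u_s}\le c_{s+1}\le a_{u_{s+2}}$ for $s\le t-2$. So the sets $B_{u_s}(\x)$ with odd $s$ are pairwise disjoint, and Lemma~\ref{lem:key} gives $t\le2d_v(\x)+2d_v(\x^v)$.

Complete this subset to a set $S_v$ as in Lemma~\ref{lem:word} by adding one point for each neighbour $u$ such that $(u,v)$ is exceptional. If $e(\x)$ denotes the number of exceptional pairs at $\x$, we obtain
\begin{equation}\label{eq:total}
\ell(G)\le2n+2\sum_{v\in V}\bigl(d_v(\x)+d_v(\x^v)\bigr)+e(\x)\qquad\text{for every }\x.
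\end{equation}

Finally, let $\x$ be uniformly distributed on $\{0,1\}^V$. For fixed $u,v$, the points $\x^u$, $\x^v$ and $\x^{uv}$ are uniformly distributed too. So $d_v(\x^v)$ has the same mean as $d_v(\x)$.

Let $R(\x)$ be the set of ordered pairs $(u,v)$, $u\ne v$, such that $u,v\in D_{ij}$ for some consecutive elements $i,j$ of $L(\x)$. By Lemma~\ref{lem:junta}, $|R(\x)|\le k(k-1)(m-1)$. A pair $(u,v)$ is exceptional exactly when it lies in $R(\x^u)\cup R(\x^{uv})$. Hence
\[
\mathbb E\,e(\x)\le2\sum_{u\ne v}\Pr\bigl[(u,v)\in R(\x)\bigr]\le2k(k-1)(m-1).
\]
Averaging~\eqref{eq:total} and using~\eqref{eq:descents}, we get
\[
\ell(G)\le\bigl(2k+4k+2k(k-1)\bigr)(m-1)=2k(k+2)(m-1).
\]
The coefficient is $48$ for $k=4$ and $79200$ for $k=198$. This proves the theorem.\qed

\section{Acknowledgements}

The question arose from Maksimenko's paper~\cite{Maks17}. The criterion in Lemma~\ref{lem:young} is due to Young~\cite{Young}, whose proof was completed by Katth\"an~\cite{Katthan}, and the argument with classes of linked pairs goes back to Gallai~\cite{Gallai}. The encoding of polygon-circle graphs by words is standard. Kratochv\'il and Pergel~\cite{KP} studied the largest number of corners that a single polygon may need. The second part of the proof of Lemma~\ref{lem:junta} uses symmetrization and top-degree monomials, two standard tools surveyed in~\cite{BdW}, in the manner of the work~\cite{KKWY} on rational degree.

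\end{document}
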